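# Convergence of Targeted Maximum Likelihood Learning: A Short Proof and a Counterexample

Claude

*Autonomous unpublished manuscript*

## Abstract

Targeted maximum likelihood estimation (TMLE) debiases a plug-in estimator by repeatedly fitting a low-dimensional submodel. The main theorem of Li and Gan (NeurIPS 2025) asserts that, under regularity assumptions, the resulting densities always converge. We show that this theorem *cannot be proved at its stated strength, because it is false* for targets of every dimension $d\ge2$. In our counterexample all of its assumptions hold and the steps tend to zero, yet the estimate winds around a circle forever. We then give a short proof of a corrected theorem, with the assumptions put in explicit uniform form. For a *scalar* target, the densities converge from any starting point. In higher dimension they converge provided that one $d\times d$ Jacobian stays away from singularity along a subsequence. The proof rests on Taylor's formula and telescoping sums, and needs neither compactness nor analyticity.

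## 1 Introduction

TMLE [2] moves an initial density estimate along a submodel determined by the influence function of the target parameter. It selects the point of least empirical loss and repeats. The loss decreases, and under regularity conditions a limit of the iterates solves the influence-function estimating equation [2, Result 1]. Whether a limit exists is a separate question.

Some variants avoid this question or ease the computation. Universal least favorable submodels [3] replace the iteration with a single path, which Liu, Lopatto and Malenica [4] analyze for weighted average treatment effects. Exponential submodels [5] make each update a convex problem. For the general iteration, the only convergence argument we know is that of Li and Gan [1, Theorem 4]. They show that the fluctuation parameters satisfy $\sum_k|\epsilon_k|^2<\infty$. To obtain a Cauchy sequence, their display (C.21) then uses

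$$\sum_{k=0}^\infty|\epsilon_k|\le\Big(\sum_{k=0}^\infty1^2\Big)^{1/2}\Big(\sum_{k=0}^\infty|\epsilon_k|^2\Big)^{1/2}$$

and treats the right side as finite. Its first factor is infinite.

Descent methods with small steps can fail to converge. Gradient descent may spiral for a smooth cost, although analyticity excludes this [6]. When motion is restricted to a field of subspaces, spirals occur even for polynomial costs [7]. In the other direction, orbits often converge near nondegenerate manifolds of equilibria [8], or when the degeneracy is one-dimensional [9, 10]. These phenomena guided our arguments, but we invoke none of these theorems.

**Our contributions.**

- **Scalar targets.** We prove global convergence for $d=1$, for general losses and submodels (Theorem 2).
- **Vector targets.** We prove convergence for every $d$ under one additional nonsingularity condition (Theorem 2). A Newton correction turns square summability of the steps into a Cauchy property.
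- **Sharpness.** We disprove the unrestricted statement for every $d\ge2$, using the log-likelihood loss and the exponential submodel on $d+2$ points (Theorem 3).

## 2 Preliminaries

**Notation.** Let $\nu$ be a $\sigma$-finite measure on the sample space $\mathcal O$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\nu)$. Operator norms are also written $\|\cdot\|$, the Euclidean norm is $|\cdot|$, and $\sigma_{\min}$ is the least singular value. The data $O_1,\dots,O_n$ are fixed, and $\mathbb P_nf=n^{-1}\sum_if(O_i)$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the data, but never on the iteration number.

**Assumption 1 (Bounded model).** *The model $\mathcal M$ is a convex set of densities, closed in $L^2(\nu)$, all bounded by a constant $C_\infty$.*

In particular, $\|p\|^2\le C_\infty$ on $\mathcal M$, so Lipschitz maps on $\mathcal M$ are bounded.

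**Influence function.** The target $\Psi:\mathcal M\to\mathbb R^d$ has influence function $D(p)\in L^2(\nu)^d$. This means that $\langle D(p),p\rangle=0$ and, for $p,q\in\mathcal M$ and $t\in[0,1]$,

$$\frac{d}{dt}\Psi\big(p+t(q-p)\big)=\big\langle D\big(p+t(q-p)\big),\,q-p\big\rangle.\tag{1}$$

## 3 Warm-up: The TMLE Iteration

TMLE seeks a solution of the *estimating equation* $\mathbb P_nD(p)=0$.

**Definition 1 (Loss).** A loss assigns to each $p\in\mathcal M$ a function $\mathbf L(p):\mathcal O\to[0,\infty)$. Its expectation is minimized at the true density, whichever member of $\mathcal M$ that is:

$$\langle\mathbf L(q)-\mathbf L(p),\,p\rangle\ge0\qquad(p,q\in\mathcal M).\tag{2}$$

The empirical risk is $R(p)=\mathbb P_n\mathbf L(p)$.

**Definition 2 (Submodel).** A submodel through $p$ is a family $p(\epsilon)$, indexed by $\epsilon\in\mathbb R^d$, such that $p(0)=p$ and

$$\nabla_\epsilon\mathbf L(p(\epsilon))\big|_{\epsilon=0}=A\,D(p),$$

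pointwise and in $L^2(\nu)$. Here $A$ is a constant matrix, and the components of $AD(p)$ span those of $D(p)$.

For $\mathbf L(p)=-\log p$, standard choices are the linear submodel $(1+\epsilon^\top D(p))p$ and the exponential submodel

$$p(\epsilon)=\frac{p\,e^{\epsilon^\top D(p)}}{\int p\,e^{\epsilon^\top D(p)}\,d\nu}.\tag{3}$$

Both have $A=-I$.

**Algorithm 1 (TMLE).** Starting from an initial estimate $p_0$, set

$$R_k(\epsilon)=R(p_k(\epsilon)),\qquad\epsilon_k\in\mathop{\arg\min}_{\epsilon:\ p_k(\epsilon)\in\mathcal M}R_k(\epsilon),\qquad p_{k+1}=p_k(\epsilon_k).$$

If $\epsilon_k=0$, the algorithm stops and the sequence is constant from then on.

**Assumption 2 (Local saturation).** *The minimizers exist. At each $p_k$ with $k\ge1$, the directions $h$ for which $p_k+th\in\mathcal M$ for all small $|t|$ are $L^2$-dense in $\{h\in L^1\cap L^2:\int h\,d\nu=0\}$.*

We use the *score*, the *velocity* of the submodel, and the *Jacobian* of the score along the submodel:

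$$G(p)=A\,\mathbb P_nD(p),\qquad V(p)=\partial_\epsilon\,p(\epsilon)\big|_{0},\qquad J(p)=\partial_\epsilon\,G(p(\epsilon))\big|_{0}.$$

Their values at $p_k$ are $G_k$, $V_k$ and $J_k$, and likewise $D_k=D(p_k)$. Note that $G_k=\nabla R_k(0)$.

## 4 Main Results

Fix an open ball $U$ about $0\in\mathbb R^d$ with $p_k(U)\subset\mathcal M$ for all $k$.

**Assumption 3 (Smooth link).** *The submodel has the form $p(\epsilon)=f_p(\epsilon^\top D(p))$, and $\|\nabla^2R_k(0)\|\lesssim\|D_k\|^2$.*

**Assumption 4 (Uniform smoothness).** *The maps $\mathbf L,D,G,V,J$ are Lipschitz on $\mathcal M$. On $U$, the functions $p_k(\epsilon)$, $G(p_k(\epsilon))$ and $R_k(\epsilon)$ are $C^2$, with second derivatives bounded uniformly in $k$.*

**Assumption 5 (Metric subregularity).** *For all large $k$, we have $\epsilon_k\in U$ and $|\epsilon-\epsilon'|\lesssim|\nabla R_k(\epsilon)-\nabla R_k(\epsilon')|$ for $\epsilon,\epsilon'\in U$.*

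**Remark 1 (Comparison with [1]).** These are quantitative forms of Assumptions 1–5 of [1]. They differ from the wording there as follows.

- Convexity of $\mathcal M$ is implicit in their Definition A.7. Closedness is used at the end of their Appendix C.1, in the $L^1$ norm, which gives the same condition when $\nu$ is finite. Assumption 2 is our reading of their undefined term "locally saturated".
- They assume that $\mathbf L$, $D$ and the link are $C^2$, and use uniform derivative bounds in (C.19). Under their convention that each observation is an atom of $\nu$, our Assumptions 3 and 4 follow by the chain rule if $\mathbf L$, $D$ and $(p,t)\mapsto f_p(t)$ have bounded first and second derivatives. Their notation suppresses the dependence of the link on $p$, although all their examples have it. We require that dependence to be regular.
- Their Assumption 5 is stated for each observation, but (F.88) applies it to the averaged loss and at $\epsilon_k$. We assume the form that is applied. When the loss is convex in $\epsilon$, as in both examples above, their stated form implies ours (Appendix A).

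The counterexample below satisfies both their assumptions and ours.

### 4.1 What holds in every dimension?

The following is the valid part of the argument in [1, Appendix F]. We reprove it in a few lines.

**Theorem 1 (Vanishing score).** *Under Assumptions 1–5, both $\sum_k|G_k|^2$ and $\sum_k|\epsilon_k|^2$ are finite. Every $L^2$ limit point of $(p_k)$ solves the estimating equation.*

### 4.2 Global convergence

**Theorem 2 (Convergence of the iterates).** *Let Assumptions 1–5 hold, and suppose that either*

*(i) $\limsup_k\sigma_{\min}(J_k)>0$, or*

*(ii) $d=1$.*

*Then $p_k$ converges in $L^2(\nu)$ and in $L^1(\nu)$ to a density $p^*\in\mathcal M$ with $\mathbb P_nD(p^*)=0$.*

**Remark 2.** Condition (i) has a statistical meaning. Take the log-likelihood loss with either submodel above, and suppose that $\dot D=\partial_\epsilon D(p(\epsilon))|_0$ exists pointwise and in $L^2$. Differentiating $\langle D(p(\epsilon)),p(\epsilon)\rangle=0$ gives

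$$J(p)=\operatorname{Cov}_pD(p)-(\mathbb P_n-P)\dot D,$$

where $P$ denotes expectation under $p$. So (i) holds if, infinitely often, the norm of the last term is smaller than the least eigenvalue of the covariance by a fixed margin.

### 4.3 Non-convergence for vector targets

**Theorem 3 (Counterexample).** *Let $d\ge2$, let $\mathcal O$ have $d+2$ points, and let the sample contain each point equally often. Use $\mathbf L(p)=-\log p$ and the submodel (3). There are a model $\mathcal M=\{p:\min_jp(j)\ge\delta\}$ with $\delta>0$, a $C^\infty$ target $\Psi:\mathcal M\to\mathbb R^d$, and an initial density such that:*

*(a) Assumptions 1–5 hold, both as stated here and as stated in [1];*

*(b) $\epsilon_k\to0$;*

*(c) the limit points of $\Psi(p_k)$ form a circle of radius one, so $(p_k)$ does not converge.*

*Moreover, $\Psi$ is real-analytic, with derivative of rank $d$, near the closure of the orbit.*

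This refutes Theorem 4 of [1]. It also refutes the claim in their Theorem 1 that $\epsilon_k\to0$ suffices for convergence. Changing the mode of convergence does not help. The usual topologies agree on a finite simplex, and our sample has positive probability under every member of $\mathcal M$, so convergence in probability fails as well.

## 5 Proof Overview

Complete proofs are in the appendices.

**Theorem 1.** Exact minimization does at least as well as a short gradient step. This is the standard descent argument [11], also used in [1].

**Theorem 2.** Consider the Newton point $p_k-V_kJ_k^{-1}G_k$. An update changes $p_k$ by $V_k\epsilon_k$ and $G_k$ by $J_k\epsilon_k$, to first order. These changes cancel, so the Newton point moves by only $O(|\epsilon_k|^2)$, which is summable. Correcting an iterate to cancel its leading increment is a device familiar from stochastic approximation [12].

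If $d=1$ and (i) fails, then $J_k\to0$. The score then changes too slowly to switch sign, so the steps eventually have one sign. They all push the bounded quantity $\Psi(p_k)$ the same way, and must therefore be summable. This is a discrete counterpart of the monotonicity of $\Psi$ along the path of [3].

**Theorem 3.** We choose $\Psi$ so that, in one complex coordinate, the TMLE update is exactly

$$w\longmapsto\big(1+\mathrm i(1-|w|^2)\big)\,w.$$

At distance $a$ from the unit circle, this map turns by an angle of order $a$, but approaches the circle by only order $a^2$. The total angle is infinite.

## 6 Discussion

For scalar targets, the conclusion of Li and Gan holds under the uniform form of their assumptions. For vector targets, some further hypothesis is necessary, and analyticity along the orbit is not enough. By Theorem 1, a stopping rule $|G_k|\le\tau$ is still met within $O(\tau^{-2})$ updates in every dimension. By Theorem 3, the estimate it returns need not settle as $\tau\to0$. Our counterexample is tuned to one empirical distribution, and we do not know whether non-convergence can persist on an open set of them.

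## References

[1] D. Li and K. Gan. Targeted maximum likelihood learning: An optimization perspective. *NeurIPS*, 2025.

[2] M. J. van der Laan and D. Rubin. Targeted maximum likelihood learning. *Int. J. Biostat.*, 2(1), 2006.

[3] M. J. van der Laan and S. Gruber. One-step targeted minimum loss-based estimation based on universal least favorable one-dimensional submodels. *Int. J. Biostat.*, 12(1), 2016.

[4] Y. Liu, P. Lopatto and I. Malenica. One-step TMLE for weighted average treatment effects. arXiv:2604.00198, 2026.

[5] I. Díaz and M. Rosenblum. Targeted maximum likelihood estimation using exponential families. *Int. J. Biostat.*, 11(2):233–251, 2015.

[6] P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 16(2):531–547, 2005.

[7] S. T. Dinh, K. Kurdyka and P. Orro. Gradient horizontal de fonctions polynomiales. *Ann. Inst. Fourier*, 59(5):1999–2042, 2009.

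[8] B. Aulbach. *Continuous and Discrete Dynamics near Manifolds of Equilibria*. Springer, 1984.

[9] J. K. Hale and G. Raugel. Convergence in gradient-like systems with applications to PDE. *Z. Angew. Math. Phys.*, 43, 1992.

[10] P. Brunovský and P. Poláčik. On the local structure of ω-limit sets of maps. *Z. Angew. Math. Phys.*, 48(6):976–986, 1997.

[11] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[12] H. J. Kushner and G. G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.

# Appendix

If the algorithm stops at step $k$, then $G_k=0$ and Theorems 1 and 2 are immediate. In Appendices A and B we therefore assume $\epsilon_k\ne0$ for all $k$.

## A Proof of Theorem 1

Let $M$ bound $\|\nabla^2R_k\|$ on $U$. Since $G$ is bounded, there is $s\in(0,1/M]$ with $-sG_k\in U$ for all $k$. By Taylor's formula,

$$R(p_{k+1})\le R_k(-sG_k)\le R(p_k)-\tfrac s2|G_k|^2.$$

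As $R\ge0$, summing gives $\sum_k|G_k|^2<\infty$.

For large $k$, the minimizer $\epsilon_k$ lies in $U$, so $\nabla R_k(\epsilon_k)=0$. Assumptions 4 and 5, applied to the points $0$ and $\epsilon_k$, give

$$|\epsilon_k|\asymp|G_k|.\tag{4}$$

Hence $\sum_k|\epsilon_k|^2<\infty$. By continuity, $G$ vanishes at every limit point. Definition 2 then gives $\mathbb P_nD=0$ there. ∎

**Convex losses.** The following elementary fact is used only for Remark 1 and Appendix C.

**Lemma 1.** *Let $F$ be convex on a convex set containing the ball $\{|\epsilon|<r\}$. Suppose that $F$ is $C^2$ on this ball, with $\nabla^2F\succeq cI$, and that $g=|\nabla F(0)|<cr$. Then $F$ has a unique minimizer $\epsilon^*$, and*

$$|\epsilon^*|\le g/c,\qquad F(0)-F(\epsilon^*)\le g^2/c.$$

*Proof.* On any ray from $0$, the slope of $F$ at distance $t\in(g/c,r)$ is at least $ct-g>0$. By convexity, $F$ keeps increasing beyond that point. So its minimum is attained only in the ball $|\epsilon|\le g/c$, where $F$ is strictly convex. Finally, convexity gives $F(0)-F(\epsilon^*)\le g|\epsilon^*|$. ∎

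Suppose now that each $\mathbf L(p_k(\epsilon))(O_i)$ is convex in $\epsilon$, and has uniformly bi-Lipschitz gradient on $U$ as in Assumption 5 of [1]. Then each Hessian is at least $cI$ on $U$ for a fixed $c>0$, and so is their average $\nabla^2R_k$. The proof above that $G_k\to0$ did not use our Assumption 5. Lemma 1 therefore gives $\epsilon_k\in U$ for large $k$, and our Assumption 5 follows.

## B Proof of Theorem 2

Discard finitely many iterates, so that Assumption 5 and (4) hold for every $k$. Taylor's formula gives

$$p_{k+1}-p_k=V_k\epsilon_k+O(|\epsilon_k|^2),\qquad G_{k+1}-G_k=J_k\epsilon_k+O(|\epsilon_k|^2).\tag{5}$$

It suffices to prove convergence in $L^2$. The limit $p^*$ then lies in the closed set $\mathcal M$ and solves the estimating equation by Theorem 1. Moreover, $\|p_k-p^*\|_{L^1}=2\int(p^*-p_k)_+\,d\nu\to0$, by convergence in measure and domination by $p^*$.

### B.1 Case (i)

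Choose $\sigma>0$ such that $\sigma_{\min}(J_m)\ge2\sigma$ for infinitely many $m$, and put

$$\mathcal M_\sigma=\{p\in\mathcal M:\sigma_{\min}(J(p))\ge\sigma\}.$$

Since $J$ is Lipschitz, there is $\rho>0$ such that every point of $\mathcal M$ within distance $\rho$ of such a $p_m$ lies in $\mathcal M_\sigma$. The map $B=VJ^{-1}$ is bounded and Lipschitz on $\mathcal M_\sigma$, because $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$.

For $p_k\in\mathcal M_\sigma$, write $B_k=B(p_k)$ and define $N_k=p_k-B_kG_k$. By (4), $\|N_k-p_k\|\lesssim|\epsilon_k|$. If also $p_{k+1}\in\mathcal M_\sigma$, then

$$N_{k+1}-N_k=\big[p_{k+1}-p_k-B_k(G_{k+1}-G_k)\big]-(B_{k+1}-B_k)G_{k+1}=O(|\epsilon_k|^2).\tag{6}$$

Indeed, the linear terms in the bracket cancel by (5). Both factors in the last product are $O(|\epsilon_k|)$ by (4) and (5).

Consequently, whenever $p_m,\dots,p_\ell\in\mathcal M_\sigma$, passing from $p_m$ to $p_{\ell+1}$ through $N_m$, $N_\ell$ and $p_\ell$ gives

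$$\|p_{\ell+1}-p_m\|\le C\Big(\sup_{k\ge m}|\epsilon_k|+\sum_{k\ge m}|\epsilon_k|^2\Big),$$

with $C$ independent of $m$ and $\ell$. By Theorem 1, we can choose $m$ with $\sigma_{\min}(J_m)\ge2\sigma$ so large that the right side is below $\rho$. Induction on $\ell$ shows that all later iterates lie in $\mathcal M_\sigma$. By (6), $(N_k)$ converges. Since $p_k-N_k\to0$, so does $(p_k)$. ∎

### B.2 Case (ii)

We first check that the submodel moves the target at a definite rate.

**Lemma 2.** *If $d=1$, then $\kappa_k:=-A\langle D_k,V_k\rangle$ is bounded below by a positive constant.*

For the log-likelihood loss with submodel (3), this is immediate from Assumption 5, since $\kappa_k=\operatorname{Var}_{p_k}D_k=R_k''(0)$. The general case adapts the co-coercivity argument for smooth convex functions [11].

*Proof.* Write $p=p_k$, and let $\Lambda>0$ be a Lipschitz constant of $\mathbf L$. Take a direction $h$ as in Assumption 2, and put $q=p_k(t)$ and $r=p+th$ for small $t$. By (2),

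$$\langle\mathbf L(p)-\mathbf L(q),q\rangle+\langle\mathbf L(q)-\mathbf L(r),r\rangle+\langle\mathbf L(r)-\mathbf L(p),p\rangle\ge0.$$

Rearranging,

$$\langle\mathbf L(q)-\mathbf L(p),\,r-q\rangle\ge\langle\mathbf L(r)-\mathbf L(p),\,r-p\rangle\ge-\Lambda t^2\|h\|^2.$$

Divide by $t^2$ and let $t\to0$ to obtain

$$\kappa_k\ge-A\langle D_k,h\rangle-\Lambda\|h\|^2.\tag{7}$$

By density, (7) holds on the $L^2$-closure $H$ of $\{h\in L^1\cap L^2:\int h\,d\nu=0\}$.

If $\nu$ is finite, let $g=D_k-(\int D_k\,d\nu)\,p$. If $\nu$ is infinite, the integral is an unbounded functional for the $L^2$ norm, so $H=L^2$, and we let $g=D_k$. In both cases $g\in H$, $\langle D_k,g\rangle=\|D_k\|^2$, and $\|g\|\le C\|D_k\|$ for a fixed $C$. Taking $h=-Ag/(2\Lambda C^2)$ in (7) gives

$$\kappa_k\ge\frac{A^2\|D_k\|^2}{4\Lambda C^2}.$$

Here $A\ne0$, since $G_k\ne0$ by (4). Finally, $\|D_k\|^2\gtrsim|R_k''(0)|\gtrsim1$ by Assumptions 3 and 5. ∎

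*Proof of case (ii).* By case (i), we may assume $J_k\to0$. Then (4) and (5) give $G_{k+1}=(1+o(1))G_k$, so the nonzero numbers $G_k$ eventually have one sign.

By Assumption 5, the continuous function $R_k'$ is injective on the interval $U$, hence strictly monotone. It is increasing, because $R_k$ has a minimum at $\epsilon_k\in U$. Since $R_k'(0)=G_k$ and $R_k'(\epsilon_k)=0$, the numbers $\epsilon_k$ and $G_k$ have opposite signs. Thus the $\epsilon_k$ eventually have one sign too.

Integrating (1) gives $\Psi(q)-\Psi(p)=\langle D(p),q-p\rangle+O(\|q-p\|^2)$. Hence $\Psi$ is bounded on $\mathcal M$, and by (5),

$$\kappa_k\epsilon_k=-A\big(\Psi(p_{k+1})-\Psi(p_k)\big)+O(\epsilon_k^2).$$

The right side has bounded partial sums. The left side eventually has one sign, so $\sum_k\kappa_k|\epsilon_k|<\infty$. Lemma 2 and (5) now give $\sum_k\|p_{k+1}-p_k\|<\infty$, and $(p_k)$ converges. ∎

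## C Proof of Theorem 3

### C.1 The target

Let $\nu$ be counting measure on $\mathcal O=\{1,\dots,d+2\}$. The empirical distribution is the uniform density $u$, and $R(p)=-\frac1{d+2}\sum_j\log p(j)$. The sublevel sets of $R$ are compact subsets of the open simplex.

Identify the $(d+1)$-dimensional space of vectors with sum zero linearly with $\mathbb R\times\mathbb C\times\mathbb R^{d-2}$, and write $p-u=(x,z,y)$. On the open set $W$ of strictly positive densities with $x>0$, define

$$w=\frac zx,\qquad a=1-|w|^2,\qquad\Psi(p)=\big(w\,e^{-\mathrm ia\log x},\ y\big)\in\mathbb C\times\mathbb R^{d-2}\cong\mathbb R^d.\tag{8}$$

Call the first component $\zeta$. Since $|\zeta|=|w|$, we can solve for $z$:

$$z=\zeta\,x^{1+\mathrm i(1-|\zeta|^2)}.$$

Thus $(x,\zeta,y)$ are analytic coordinates on $W$, and $\Psi'(p)$ has rank $d$. Differentiating in $x$ with $\zeta$ and $y$ fixed shows that

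$$\ker\Psi'(p)=\mathbb R\cdot\big(1,\ (1+\mathrm ia)w,\ 0\big).\tag{9}$$

We will confine the orbit to

$$K=\{p:\ 1\le R(p)-R(u)\le2,\ \ |z|\le x,\ \ y=0\}.$$

This set is compact. It lies in $W$, because $x=0$ would force $p=u$.

### C.2 One update

Let $p\in K$, and consider $F(\epsilon)=R(p(\epsilon))$ on all of $\mathbb R^d$. From (3) and (1),

$$\nabla F(\epsilon)=\langle D(p),\,p(\epsilon)-u\rangle=\Psi'(p)\big(p(\epsilon)-u\big),\qquad\nabla^2F(\epsilon)=\operatorname{Cov}_{p(\epsilon)}D(p).\tag{10}$$

Since $\Psi'(p)$ has rank $d$, no $\beta^\top D(p)$ with $\beta\ne0$ is constant on $\mathcal O$. The covariance is therefore positive definite. By compactness, there is $c>0$ such that

$$\operatorname{Cov}_{p(\epsilon)}D(p)\succeq cI\qquad(p\in K,\ |\epsilon|\le1).\tag{11}$$

Scaling $p-u$ leaves $w$ fixed and keeps $y=0$. Hence (8) gives $\nabla F(0)=\Psi'(p)(p-u)=(-\mathrm ia\zeta,0)$, which has norm at most $a$. If $a<c$, Lemma 1 shows that $F$ has a unique minimizer $\epsilon^*$. The update $p^+=p(\epsilon^*)$ satisfies

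$$|\epsilon^*|\le a/c,\qquad0\le R(p)-R(p^+)\le a^2/c.\tag{12}$$

In particular, $\|p^+-p\|\lesssim a$ uniformly on $K$. We can therefore fix $a_0\in(0,\min\{1/2,c/2\}]$ such that $p^+\in W$ whenever $p\in K$ and $a\le a_0$.

For such $p$, the equation $\nabla F(\epsilon^*)=0$ says that $p^+-u\in\ker\Psi'(p)$. By (9), the coordinates of $p^+$ satisfy exactly

$$y^+=0,\qquad w^+=(1+\mathrm ia)\,w,\qquad a^+=1-(1+a^2)(1-a)=a-a^2+a^3.\tag{13}$$

If $a>0$, then $0<a^+<a$ and $a^2\le2(a-a^+)$. So (12) gives

$$0\le R(p)-R(p^+)\le\tfrac2c\,(a-a^+).\tag{14}$$

### C.3 The orbit

Along the ray $u+x(1,\sqrt{1-a_0},0)$, the risk runs continuously from $R(u)$ to $+\infty$ at the boundary of the simplex. Choose $p_0$ on this ray with $R(p_0)-R(u)=2$. Then $p_0\in K$, and its coordinate $a$ equals $a_0$.

Suppose that $p_0,\dots,p_k\in K$. By (13), $0<a_{k+1}<\dots<a_0$, and $p_{k+1}$ satisfies $|z|\le x$ and $y=0$. Summing (14) gives

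$$0\le R(p_0)-R(p_{k+1})\le2a_0/c\le1.$$

Hence $p_{k+1}\in K$. By induction, the whole orbit lies in $K$ and obeys (13). It never stops, since $w_{k+1}\ne w_k$.

The numbers $a_k$ decrease to a root of $a^2(1-a)=0$ in $[0,1/2]$, hence to $0$. With (12), this proves (b). Also $\sum_ka_k=\infty$. Otherwise, the inequality $a_{k+1}\ge a_k(1-a_k)$ would give $\lim a_k\ge a_0\prod_k(1-a_k)>0$.

By (13), $|w_k|\to1$, and the argument of $w_k$ increases at step $k$ by $\arctan a_k$. These increments tend to zero and have infinite sum. So the limit points of $(w_k)$ are exactly the points of the unit circle. Since $\log x$ is bounded on $K$, (8) gives $\Psi(p_k)-(w_k,0)\to0$. This proves (c).

### C.4 The assumptions

Choose $\delta>0$ so small that $K$ lies in the relative interior of $\mathcal M=\{p:\min_jp(j)\ge\delta\}$. Multiply $\Psi$ by a $C^\infty$ cutoff that equals $1$ near $K$ and has compact support in $W\cap\operatorname{int}\mathcal M$, and extend it by zero. The new target is smooth on the whole simplex. So is its influence function $D(p)(j)=\Psi'(p)(e_j-p)$, where $e_j$ is the point mass at $j$.

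Nothing has changed near $K$. Each unconstrained minimizer found above gives a point of $K$, so it is also the unique minimizer in Algorithm 1. Thus the orbit is the TMLE sequence for this model and target. Since $D$ is bounded and vanishes outside a compact subset of $\operatorname{int}\mathcal M$, some ball $U$ of radius at most $1$ satisfies $p(U)\subset\mathcal M$ for every $p\in\mathcal M$.

We check each assumption in both its forms.

1. The model is compact and convex, and its densities are bounded by $1$. The loss is nonnegative, satisfies (2) by Gibbs' inequality, and has score $-D(p)$.
2. Every update lies in $K$, which is interior to $\mathcal M$.
3. The link $f_p(t)=pe^t/\langle p,e^t\rangle$ is smooth in $(p,t)$. If $f_p(t)=f_p(t')$, then $t-t'$ is constant. So the link is injective on functions of $p$-mean zero, which include the span of the components of $D(p)$. By (10), $\|\nabla^2R_k(0)\|\le\|D_k\|^2$.
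4. All the maps in Assumption 4 are smooth near the compact convex set $\mathcal M\times\overline U$, so their derivatives are bounded there. Moreover, $\epsilon\mapsto p(\epsilon)$ is uniformly Lipschitz on all of $\mathbb R^d$, because $D$ is bounded. Composing with the Lipschitz maps $\mathbf L$ and $D$ gives the bounds in display (8) of [1] for all admissible $\epsilon$.
5. For every observation $O_i$, the Hessian of $\epsilon\mapsto\mathbf L(p_k(\epsilon))(O_i)$ equals $\operatorname{Cov}_{p_k(\epsilon)}D_k$. On $U$ it is uniformly bounded above, and it is bounded below by (11). Hence the gradient is uniformly bi-Lipschitz on $U$, for each observation and for their average. By (b), $\epsilon_k\in U$ for large $k$.

This proves (a) and completes the proof. ∎
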